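\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The metric gas station problem without sorting the edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gas station problem asks for the cheapest way to drive between two of $n$ stations, given the capacity of the tank and the price of gas at each station. We assume that all distances are given and satisfy the triangle inequality, and we count operations on real numbers at unit cost. The algorithm of Papadopoulos and Christofides begins by sorting the distances at every station, which takes $\Theta(n^2\log n)$ steps.

We show that this cost can be avoided. When the number of stops is unlimited we give a Las Vegas algorithm taking $O(n^2)$ expected steps, which is linear in the size of the input and is best possible. When at most $\Delta$ stops are allowed we compute the optimal cost deterministically in $O(\Delta n^2)$ steps with $O(n)$ working space.
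\end{abstract}

\maketitle

\section{Introduction}

A shortest path in a complete graph can be found in time proportional to the time needed to read the graph. A driver, however, may be more interested in a cheap route than in a short one, and must then also decide where to buy gas and how much. This is the `gas station problem' of Khuller, Malekian and Mestre~\cite{KMM}. We are concerned with whether these additional decisions make the problem any slower to solve.

The problem is defined as follows:

The input consists of a set $V$ of $n\geqslant 2$ vertices, a distance $d(u,v)>0$ for each ordered pair of distinct vertices, a price $c(v)\geqslant 0$ for each vertex, a capacity $U>0$ and two vertices $s,t$. We put $d(v,v)=0$. Driving from $u$ to $v$ consumes $d(u,v)$ units of gas, a unit bought at $v$ costs $c(v)$, and the tank must always hold between $0$ and $U$ units. The car starts at $s$ with an empty tank and may visit a vertex more than once. Each purchase, including the first, is a \emph{stop}. We want a cheapest route to $t$, either among all routes or among those with at most $\Delta$ stops.

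Two assumptions are in force throughout. The first is the triangle inequality
\[ d(w,u)\leqslant d(w,v)+d(v,u)\quad\text{for all } u,v,w\in V,\]
as in~\cite{PC}. We do not need $d$ to be symmetric. The second concerns the model of computation. The input is held in a read-only table, and one step suffices to add, subtract, multiply or compare two real numbers. A randomised algorithm may also draw a uniform element of $\{1,\ldots,p\}$, for any $p\leqslant n$, in one step.

The algorithms of~\cite{KMM} take $O(\Delta n^2\log n)$ steps for $\Delta$ stops and $O(n^3)$ steps for unlimited stops. Papadopoulos and Christofides~\cite{PC} improved the first bound to $O(\Delta n^2+n^2\log n)$, using $O(n^2)$ space. Lin~\cite{Lin} and Dorfman, Kaplan, Tarjan, Thorup and Zwick~\cite{DKTTZ} treat all pairs $s,t$ at once, the latter by a reduction to min-plus products and all-pairs shortest paths. For one source and unlimited stops the bound to beat is $O(n^2\log n)$, which we regard as folklore. Indeed, by~\cite{KMM} only $O(n)$ fuel levels matter at each vertex, so one can sort them, join consecutive levels, and run Dijkstra's algorithm on the resulting graph of size $O(n^2)$.

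In both of the bounds containing it, the term $n^2\log n$ pays for what~\cite{PC} calls the \emph{local edge orderings}, that is, for sorting the edges at each vertex by length. These orderings do require $\Omega(n^2\log n)$ comparisons, since any choice of distances in $[1,2]$ obeys the triangle inequality. Replacing Dijkstra's algorithm by a faster one, such as that of~\cite{DMMSY}, does not help, as the sorting takes place before the search begins. It is therefore natural to ask whether this term is inherent in the problem. Our main result shows that it is not.

\begin{theorem}\label{Main}
Suppose that $d$ satisfies the triangle inequality and the number of stops is unlimited. There is a randomised algorithm which always finds cheapest routes from $s$ to all reachable vertices, and takes $O(n^2)$ steps both in expectation and with probability $1-\exp(-\Omega(n/\log^2 n))$. It never takes more than $O(n^2\log n)$ steps.
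\end{theorem}

With a limit on the number of stops, a much simpler argument removes the term, together with the need for quadratic space.

\begin{theorem}\label{Bounded}
Suppose that $d$ satisfies the triangle inequality and let $\Delta\geqslant 1$. There is a deterministic algorithm which computes the least cost of reaching each vertex from $s$ with at most $\Delta$ stops, in $O(\Delta n^2)$ steps and $O(n)$ working space. With $O(\Delta n)$ working space it also finds the routes.
\end{theorem}

Theorem~\ref{Main} is optimal up to a constant factor, and so is the running time in Theorem~\ref{Bounded} for each fixed $\Delta\geqslant 3$. (See Section~\ref{Gen}.)

In~\cite{PC} the triangle inequality serves to establish the shape of an optimal route. We use it a second time, to list the short edges at a vertex without looking at the long ones. The rest of our tools are known. The graph of empty and full states is essentially that of~\cite{DKTTZ}, and the separation of the cost of a stop into an incoming and an outgoing term appears in~\cite{PC} and~\cite{DKTTZ}. Splitting a list at its median only on demand is the deferred data structuring of Karp, Motwani and Raghavan~\cite{KMR}, and our sampling estimate is a one-dimensional case of those of Clarkson and Shor~\cite{CS}. We also call the selection algorithms of~\cite{BFPRT} and~\cite{KKZZ}.

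\section{Proof of Theorem~\ref{Main}}

For $w\in V$ let $N(w)=\{u\in V: d(w,u)\leqslant U\}$. For $u,v,w\in V$ we define
\[
x_v(w)=\begin{cases} c(v)(U-d(w,v)) & \text{if } v\in N(w),\\ -\infty&\text{otherwise,}\end{cases}
\qquad
y_v(u)=\begin{cases} c(v)d(v,u) & \text{if } u\in N(v),\\ \infty&\text{otherwise.}\end{cases}
\]
So $x_v(w)$ is the value, at the price of $v$, of the gas left on reaching $v$ after filling up at $w$, and $y_v(u)$ is the value of the gas needed to continue to $u$.

\begin{lemma}\label{Triangle}
If $y_v(u)<x_v(w)$ then $u\in N(w)$.
\end{lemma}

\begin{proof}
Both quantities must be finite and $c(v)$ must be positive. Dividing by $c(v)$ gives $d(w,v)+d(v,u)<U$, and so $d(w,u)<U$.
\end{proof}

We define a directed multigraph $D$ with two \emph{states} $v^0$ and $v^U$ for each $v\in V$, which stand for being at $v$ with an empty and with a full tank. There is a \emph{free} arc $w^U\to u^0$, of cost $0$, whenever $u\in N(w)$. There are also four kinds of \emph{paid} arcs, each describing a purchase at $v$:
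\begin{itemize}
\item[(a)] $v^0\to u^0$, of cost $c(v)d(v,u)$, whenever $u\in N(v)$;
\item[(b)] $v^0\to v^U$, of cost $c(v)U$;
\item[(c)] $w^U\to v^U$, of cost $c(v)d(w,v)$, whenever $v\in N(w)$;
\item[(d)] $w^U\to u^0$, of cost $y_v(u)-x_v(w)$, whenever $v\in N(w)$ and $u\in N(v)\setminus N(w)$.
\end{itemize}
All costs are non-negative by Lemma~\ref{Triangle}. The arcs of kind (d) correspond to the `Type II' case of~\cite{PC}. There may be $\Theta(n^3)$ of them, whereas there are only $O(n^2)$ other arcs. The next lemma is a form of the refuelling rule of~\cite{KMM}, and we prove it for completeness.

\begin{lemma}\label{States}
The least cost of a route from $s$ to $u$ with at most $r$ stops equals the least cost of a walk from $s^0$ to $u^0$ in $D$ with at most $r$ paid arcs.
\end{lemma}

\begin{proof}
Allowing the driver to throw gas away does not change the optimum. One can keep the gas instead, and at each stop buy only what is needed to reach the planned level. Hence each walk gives a route of no greater cost, with at most one stop for each paid arc.

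For the converse we may assume that $u\neq s$. By the triangle inequality, and without increasing the cost or the number of stops, any route can be made to drive directly between its stops and to finish with an empty tank. Such a route is described by a sequence $s=v_1,\ldots,v_{k+1}=u$ with $k\leqslant r$, and by the amount $g_i$ of gas on arrival at each $v_i$. Writing $\ell_i=d(v_i,v_{i+1})$, the constraints are $g_1=g_{k+1}=0$ and
\[ 0\leqslant g_{i+1}\leqslant U-\ell_i,\qquad p_i:=g_{i+1}+\ell_i-g_i\geqslant 0\qquad(1\leqslant i\leqslant k),\]
and the cost is $\sum_i c(v_i)p_i$. Choose a sequence attaining the least cost with $k$ as small as possible, and then an optimal vertex of this polytope. Every $p_i$ is positive, since otherwise a stop could be omitted. As we are at a vertex, it follows that $g_{i+1}\in\{0,U-\ell_i\}$ for every $i$.

Put $z_0=s^0$. For $1\leqslant i\leqslant k$ put $z_i=v_{i+1}^0$ if $g_{i+1}=0$, and $z_i=v_i^U$ otherwise. In each of the four possible cases, $z_{i-1}$ is joined to $z_i$ either by a paid arc of cost $c(v_i)p_i$ or by a free arc. Since $z_k=u^0$, this gives the required walk.
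\end{proof}

It is thus enough to compute the distance $\delta(z)$ from $s^0$ to each state $z$. As in Dijkstra's algorithm, we \emph{settle} the states in order of distance and give each unsettled state a \emph{key}, initially $0$ for $s^0$ and $\infty$ for the others. To \emph{offer} a number to a state is to replace its key by that number if the number is smaller.

Call a vertex $u$ \emph{open} while $u^0$ is unsettled, and \emph{closed} afterwards. Whenever we settle a state $w^U$, we will at once close all of $N(w)$, using the free arcs. Let
\[ m_v=\min\{\delta(w^U)-x_v(w): w^U\text{ is settled}\},\]
where $\min\emptyset=\infty$. An open vertex $u$ lies outside $N(w)$ for every settled $w^U$. So the best way to reach $u^0$ from a settled state by an arc of kind (d) with purchase at $v$ has total cost exactly
\[ m_v+y_v(u).\]
If settling $w^U$ strictly decreases $m_v$, we say that $w$ causes a \emph{jump} at $v$. There can be $\Theta(n^2)$ jumps, and we cannot afford a new offer to every open vertex after each of them.

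Here is the idea. Let the \emph{degree} of $w$ be the number of open vertices in $N(w)$. If $w$ has small degree and $x_v(w)$ is large, then by Lemma~\ref{Triangle} the open vertices with small $y_v$ can be found in the short list of open vertices of $N(w)$. If there is no such $w$, then many vertices must be closed before the next jump at $v$, and they pay for a longer search. We will look for $w$ by sampling. This works badly when very many vertices have small degree, but we will see that such crowds of vertices can affect only a few of the edges at $v$.

To keep track of the crowds we give each vertex a \emph{tier}, initially $0$. For integers $i,j\geqslant0$ with $2^i<n$, define the \emph{pool}
\[ P(i,j)=\{w\in V: w\text{ has degree at most }2^i\text{ and tier }j\}.\]
At the start, and whenever vertices have been closed, we restore the condition
\begin{equation}\label{Pool}
|P(i,j)|\leqslant 2^{i+j}\quad\text{for all } i,j
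\end{equation}
as follows. While some pool $P(i,j)$ is too large, we \emph{promote} all of its vertices to tier $j+1$.

All of this takes $O(n^2)$ steps in total. We keep the open vertices of each $N(w)$ in a doubly linked list, at a cost of $O(n)$ steps for each vertex closed. We keep each pool in an array with back pointers, which allows insertion, deletion and sampling in constant time. No tier exceeds $\lceil\log_2n\rceil$, and a vertex enters each pool at most once. So the pools cost $O(n\log^3n)$ steps, even if we inspect all their sizes after each closure and each promotion.

For $j\geqslant1$ let $Z_j(v)$ be the set of vertices $u$ such that some $w$ with $y_v(u)<x_v(w)$ was promoted to tier $j$ while $u$ was open. These sets are needed only in the analysis.

\begin{lemma}\label{Crowds}
For all $v\in V$ and $j\geqslant1$ we have $|Z_j(v)|\leqslant n/2^{j-1}$.
\end{lemma}

\begin{proof}
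Consider the promotion of a pool $P=P(i,j-1)$, and let $w^*$ maximise $x_v$ on $P$. By Lemma~\ref{Triangle}, every vertex which this promotion contributes to $Z_j(v)$ is an open vertex of $N(w^*)$. So it contributes at most $2^i<|P|/2^{j-1}$ vertices. The sets promoted to tier $j$ are disjoint, and the result follows by summing over them.
\end{proof}

The offers $m_v+y_v(u)$ are made by a process which we call \emph{station $v$}. Its life is divided into \emph{epochs}, and each epoch into \emph{phases} $0,1,2,\ldots$. The station stores its phase number $i$ and a threshold $h$. At the beginning of an epoch, $i=-1$ and $h=0$.

Phase $i$ has a list $L$ of at most $2^i$ vertices. We think of $L$ as ordered by $y_v$, with ties broken by a fixed ordering of $V$, but we do not sort it. For $b\in\{1,2,4,\ldots,2^i\}$ and an integer $a\geqslant0$, the vertices in positions $ab+1,\ldots,(a+1)b$, as far as these exist, form a \emph{block} of \emph{width} $b$. A block is stored unsorted, together with its width and its least value of $y_v$. Vertices stay in their blocks when they are closed. A block of width $b\geqslant2$ can be \emph{halved} into two blocks of width $b/2$ in $O(b)$ steps by linear time selection~\cite{BFPRT}. Empty blocks are always discarded.

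The station holds at most one \emph{current} block, followed by a sequence of \emph{waiting} blocks, all in the order of $L$. At the beginning of an epoch it holds no blocks. Its \emph{mark} is the least value of $y_v$ in the first waiting block, or $h$ if no block is waiting. Its \emph{alarm} is $m_v$ plus its mark. When the station \emph{acts}, it discards its current block, if any, and does one of the following.

\begin{itemize}
\item[(A1)] Suppose that some block is waiting. The first waiting block becomes current, and the station offers $m_v+y_v(u)$ to $u^0$ for every open $u$ in this block.
\item[(A2)] Suppose that no block is waiting. The station increases $i$ by one and begins phase $i$. If $2^i\geqslant n$ it puts $h'=\infty$. Otherwise, for each $0\leqslant j\leqslant i$ with $P(i,j)\neq\emptyset$, it draws $2^{i-j}$ independent uniform samples from $P(i,j)$, and it lets $h'$ be the maximum of $h$ and of $x_v(w)$ over all samples $w$. In both cases
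\[ L=\{u: u\text{ is open and } h\leqslant y_v(u)<h'\}\]
becomes a waiting block of width $2^i$, and $h$ is replaced by $h'$.
\end{itemize}

In (A2) we do have $|L|\leqslant2^i$, and the action takes $O(2^i)$ steps. This is clear if $2^i\geqslant n$. Otherwise fewer than $2^{i+1}$ samples are drawn, and either $h'=h$ and $L$ is empty, or $h'=x_v(w)$ for some sample $w$. In the last case Lemma~\ref{Triangle} lets us find $L$ among the at most $2^i$ open vertices of $N(w)$. Note also that the mark is always at most $h$, and that an action never decreases it.

The algorithm proceeds in \emph{rounds}. In each round let $\tau$ be the least value of $\delta(z)$ over the unsettled states $z$. For the moment we pretend that $\tau$ is known, and we will remove this assumption in Lemma~\ref{Schedule}.

\begin{itemize}
\item[(R1)] Each station acts for as long as its alarm is finite and at most $\tau$.
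\item[(R2)] If no unsettled state has a finite key, we halt. Otherwise we settle an unsettled state of least key, breaking ties by a fixed ordering. If this state is $w^U$, we also settle $u^0$ for every open $u\in N(w)$. We record the distance $\tau$ for all these states, make the usual offers along the arcs of kinds (a)--(c) leaving them, and update the pools and all the $m_v$.
\item[(R3)] Each station, say with phase number $i$, begins a new epoch if at least $2^{i-1}$ vertices have been closed during its present epoch. If it does not begin a new epoch, has just had a jump, and has a current block, then it halves this block and puts the halves at the front of the waiting blocks. (A block of width $1$ is discarded instead.) It then has no current block.
\end{itemize}

It may seem that a jump spoils all earlier offers of the station, and not only those to its current block. The next lemma shows that the others no longer matter. By the mark of an action we mean the mark just before it.

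\begin{lemma}\label{Mark}
Suppose that station $v$ performs an action with mark $g$, and that $w$ afterwards causes a jump at $v$. Then $g<x_v(w)$. In particular, after the jump every $u$ with $y_v(u)\leqslant g$ is closed.
\end{lemma}

\begin{proof}
Let $m$ and $\tau$ be the values of $m_v$ and $\tau$ at the time of the action. The state $w^U$ was then unsettled, so $m+g\leqslant\tau\leqslant\delta(w^U)$. Since $m_v$ never increases, the jump gives $\delta(w^U)-x_v(w)<m$. Hence $g<x_v(w)$. The last claim follows from Lemma~\ref{Triangle}, as all of $N(w)$ is closed when $w^U$ is settled.
\end{proof}

\begin{lemma}\label{Correct}
After {\rm(R1)} the least key of an unsettled state is $\tau$, and every state settled in {\rm(R2)} has distance $\tau$. The states settled in each round do not depend on the random choices.
\end{lemma}

\begin{proof}
We use induction on the rounds, and show along the way that the following holds throughout (R1), between actions. For every station $v$ and every open $u$ with $y_v(u)<h$ which is not in a waiting block,
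\begin{itemize}
\item[(i)] the key of $u^0$ is at most $m_v+y_v(u)$, and
\item[(ii)] either $u$ is in the current block, or $y_v(u)$ is at most the mark of some past action of the station.
\end{itemize}
This is vacuous at the beginning of an epoch. Action (A1) preserves it, since it makes the offers required for the new current block, and $y_v$ is at most its mark on the old one. Action (A2) preserves it, since its mark is the old threshold and all newly covered open vertices become waiting.

Now consider a jump after which the epoch continues. By (ii) and Lemma~\ref{Mark}, every vertex with $y_v(u)<h$ which is still open lies in a waiting block or in the current block. If the current block has width $1$, then $y_v$ at its only vertex equals the mark of the action which made it current, so this vertex is closed too. Thus after (R3) all open vertices with $y_v(u)<h$ are waiting, and the claim is again vacuous. Without a jump $m_v$ does not change, and there is nothing to check.

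For an unsettled state $z$ let $\kappa(z)$ be the minimum, over all arcs $z'\to z$ with $z'$ settled, of $\delta(z')$ plus the cost of the arc. In the first round put $\kappa(s^0)=0$. Since costs are non-negative, the least value of $\kappa$ is $\tau$. Every offer comes from an arc leaving a settled state, so the key of $z$ is at least $\kappa(z)$. This deals with the case $\tau=\infty$.

Suppose that $\kappa(z)=\tau<\infty$. We claim that $z$ has key $\tau$ after (R1). No free arc leads from a settled to an unsettled state, and arcs of kinds (a)--(c) were dealt with in (R2). So we may assume that $z=u^0$ and $\tau=m_v+y_v(u)$ for some $v$. After (R1) the alarm of $v$ exceeds $\tau$, so its mark exceeds $y_v(u)$. Therefore $y_v(u)<h$ and $u$ is not waiting, and the claim follows from (i).

The states of least key are thus exactly those with $\kappa(z)=\tau$. They have distance $\tau$, and so does any unsettled state joined to one of them by a free arc. Finally, this set of states is determined by the states already settled.
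\end{proof}

We come to the main estimate. Let $T_v$ be the total number of steps spent by station $v$ in (R1) and (R3).

\begin{lemma}\label{Work}
For every $v$ we have $\mathbb{E}\,T_v=O(n)$, and always $T_v=O(n\log n)$.
\end{lemma}

\begin{proof}
Give phase $i$ the \emph{size} $2^i$. If an epoch ends in phase $i$, then the sizes of its phases add up to less than $2^{i+1}$, while at least $2^{i-1}$ vertices were closed during it. In the final, unfinished epoch the sizes add up to less than $4n$, since a phase of size at least $n$ has $h=\infty$ and so has no successor. Hence
\begin{equation}\label{Sizes}
\text{the sizes of all the phases of station $v$ add up to at most } 8n.
\end{equation}

There are at most $2n+1$ rounds. Each block is created at most once, made current at most once and halved at most once. So $T_v=O(n+H)$, where $H$ is the sum of the widths of all the halved blocks. Phase $i$ contributes at most $i2^i$ to $H$, and the worst case bound follows from~\eqref{Sizes}. It remains to show that $\mathbb{E}H=O(n)$.

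Suppose that a jump caused by $w$ leads to the halving of a block of width $b$ in phase $i$. Then $i\geqslant1$. The epoch did not end, so fewer than $2^{i-1}$ vertices have been closed during it. On the other hand all of $N(w)$ is now closed. So $w$ had degree less than $2^{i-1}$ when phase $i-1$ of this epoch began, and at that moment it belonged to $P(i-1,j)$ for exactly one $j$. We call $j$ the tier of the halving, and we call the halving \emph{narrow} if $b\leqslant2^i/8^j$ and \emph{wide} otherwise.

We first treat the narrow halvings. The mark of the action beginning phase $i$ is at least $x_v(w')$ for every sample $w'$ of phase $i-1$. By Lemma~\ref{Mark}, $x_v(w)$ is strictly larger than all these values. Let $J_j$ be the number of vertices of $P(i-1,j)$, as it was at the beginning of phase $i-1$, at which $x_v$ is strictly larger than at every sample drawn from this pool. Each vertex causes at most one jump at $v$, so phase $i$ has at most $J_j$ halvings of tier $j$.

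Condition on everything before the samples of phase $i-1$ are drawn. If $j\leqslant i-1$ and the pool has $p\geqslant1$ elements, then $q=2^{i-1-j}$ samples are drawn from it, and~\eqref{Pool} gives
\[ \mathbb{E}J_j\leqslant\sum_{k=0}^{p-1}\left(\frac{k}{p}\right)^q\leqslant\frac{p}{q+1}\leqslant4^j.\]
If $j>i-1$, then $J_j\leqslant2^{i-1+j}\leqslant4^j$ directly from~\eqref{Pool}. Whether or not phase $i$ takes place, its narrow halvings have total width at most $\sum_jJ_j2^i/8^j$. The conditional expectation of this sum is at most $2^{i+1}$, which is four times the size of phase $i-1$. Summing over the phases and using~\eqref{Sizes}, we see that the narrow halvings contribute at most $32n$ to $\mathbb{E}H$.

For the wide halvings no randomness is needed. The blocks which start at the first position of $L$ have total width less than $2^{i+1}$ in phase $i$, so they contribute at most $16n$ altogether. Any other halved block starts at a position $ab+1$ with $a\geqslant1$. We pay for it by charging one unit to each of the $b$ vertices in positions $(a-1)b+1,\ldots,ab$.

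Suppose that $u$ is charged for a wide halving of tier $j$, caused by $w$ in phase $i$. Note that $j\geqslant1$, as $b\leqslant2^i$. Since $u$ precedes the halved block, $y_v(u)$ is at most the mark of the action which made that block current. So $y_v(u)<x_v(w)$ by Lemma~\ref{Mark}. Moreover, $w$ was promoted to tier $j$ before phase $i-1$ began, and $u$ was still open when phase $i$ began. Therefore $u\in Z_j(v)$.

By Lemma~\ref{Mark} again, $u$ is closed by the time of its first charge. It enters no later list, so all of its charges come from a single phase. In this phase it is charged at most once for each width, and a wide halving of tier $j$ has one of at most $3j$ widths. By Lemma~\ref{Crowds} the total charge is at most
\[ \sum_{j\geqslant1}3j\,|Z_j(v)|\leqslant3n\sum_{j\geqslant1}\frac{j}{2^{j-1}}=12n.\]
Hence $\mathbb{E}H\leqslant60n$, which completes the proof.
\end{proof}

We still have to perform (R1) without being told $\tau$. A priority queue of alarms would bring back a logarithmic factor, so we use selection instead. The result we need follows from Frederickson's heap selection algorithm~\cite{Fre}, and is Theorem~4.1 of~\cite{KKZZ}: \emph{the $K$ smallest items of $n$ sorted lists can be found deterministically in $O(n+K)$ steps.} The algorithm given there reaches an item of a list only from its predecessor, so the lists may be generated on demand.

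\begin{lemma}\label{Schedule}
Fix the random choices of each station in a given round, and suppose that the actions in {\rm(R1)} take $Q$ steps in total. Then $\tau$ can be found, and {\rm(R1)} performed, in $O(n+Q)$ steps.
\end{lemma}

\begin{proof}
Imagine that each station acts until its alarm is infinite, recording its offers without applying them. The stations do not interact, since they never read the keys and they write only to their own memory. Label each step of a station by its alarm at the beginning of the action containing that step, and pad the sequence with dummy steps labelled $\infty$. Actions do not decrease the mark, so we obtain $n$ sorted lists, and the next item of any list can be generated in constant time. The $Q$ steps of (R1) are exactly those whose label is finite and at most $\tau$.

For $K=n,2n,4n,\ldots$ we find the $K$-th smallest label $\lambda$. In doing so we generate every step with label less than $\lambda$. Let $\tau'$ be the minimum of the keys of the unsettled states and of the offers recorded so far. We stop if $\tau'<\lambda$ or $\lambda=\infty$.

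Every recorded offer is the cost of a walk to an unsettled state, so $\tau'\geqslant\tau$. By Lemma~\ref{Correct}, equality holds once all the steps of (R1) have been generated. If we stop, then all these steps have labels less than $\lambda$, and so $\tau'=\tau$. If $K>Q$, then either $\lambda=\infty$ or $\lambda>\tau=\tau'$, and so we do stop. The search therefore takes $O(n+Q)$ steps.

We keep a log of all changes to memory and of all random numbers drawn. Once $\tau$ is known we undo the changes and perform (R1) with the same random numbers, in a further $O(n+Q)$ steps.
\end{proof}

We can now finish the proof of Theorem~\ref{Main}. By Lemmas~\ref{States} and~\ref{Correct} the algorithm computes the optimal costs. Storing with each key the arc which produced it, and with each $m_v$ a vertex attaining it, gives a shortest path tree of $D$ and hence the routes. All executions of (R2) together take $O(n^2)$ steps. By Lemma~\ref{Schedule} the total running time is
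\[ O\Big(n^2+\sum_{v\in V}T_v\Big),\]
and Lemma~\ref{Work} gives the expected and the worst case bounds.

By Lemma~\ref{Correct} the values of $\tau$ and $m_v$, the open vertices and the pools evolve independently of the random choices. So $T_v$ depends only on the choices of station $v$, and the $T_v$ are independent. They lie between $0$ and $Cn\log n$ for some constant $C$. By Hoeffding's inequality~\cite{Hoe}, their sum exceeds its mean by more than $n^2$ with probability at most $\exp(-2n/(C\log n)^2)$. This completes the proof.

\section{Proof of Theorem~\ref{Bounded}}

Adapting the notation of~\cite{PC}, let $C_0[u,r]$ and $C_U[u,r]$ be the least costs of walks in $D$ from $s^0$ to $u^0$ and to $u^U$ respectively, using at most $r$ paid arcs. By Lemma~\ref{States} we want the numbers $C_0[u,\Delta]$. For $r=0$ all values are infinite except $C_0[s,0]=0$. It is enough to pass from $r-1$ to $r$ in $O(n^2)$ steps and $O(n)$ space.

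Only arcs of kinds (b) and (c) enter the states $u^U$, so we first compute all the $C_U[u,r]$ directly. Next, $C_0[u,r]$ is the minimum of $C_0[u,r-1]$ and of the costs of the walks ending with a free arc, an arc of kind (a) or an arc of kind (d). Again the first two of these three possibilities can be handled directly.

Since costs are non-negative, an arc of kind (d) from $w^U$ can improve on $C_0[u,r-1]$ only if $w$ belongs to
\[ W(u)=\{w\in V: C_U[w,r-1]<C_0[u,r-1]\}.\]
For such a $w$ the condition $u\notin N(w)$ holds automatically, because a free arc from $w^U$ to $u^0$ would give $C_0[u,r-1]\leqslant C_U[w,r-1]$. So it remains to compute, for every $u$, the number
\begin{equation}\label{Sweep}
\min_{v\in V}\Big[y_v(u)+\min_{w\in W(u)}\big(C_U[w,r-1]-x_v(w)\big)\Big].
\end{equation}

The sets $W(u)$ are nested. So are the sets $S(u,v)$ which play this role in~\cite{PC}, but ours do not depend on $v$, and therefore a single ordering serves for all $v$. We sort the $2n$ numbers $C_0[u,r-1]$ and $C_U[w,r-1]$, putting those of the first kind first in case of a tie, and go through them in increasing order. We maintain a number $\mu_v$ for each $v$, initially $\infty$. On meeting $C_U[w,r-1]$ we replace each $\mu_v$ by $\min\{\mu_v,C_U[w,r-1]-x_v(w)\}$. On meeting $C_0[u,r-1]$ we compute $\min_v(y_v(u)+\mu_v)$, which is exactly~\eqref{Sweep}.

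The sorting takes $O(n\log n)$ steps and each of the $2n$ numbers is processed in $O(n)$ steps. The values $x_v(w)$ and $y_v(u)$ are computed from the input when needed, so the working space is $O(n)$. To recover the routes we store the choice attaining the minimum for each state and each $r$. This completes the proof.

\section{Generalisations}\label{Gen}

We end with some remarks on the scope of the two theorems.

\begin{enumerate}
\item No algorithm can take $o(n^2)$ steps, even with error probability $1/3$, if at least three stops are allowed. Split $V\setminus\{s,t\}$ into two nearly equal parts $A$ and $B$ and let $U=1$. Give length $1$ to the edges between $s$ and $A$ and between $B$ and $t$, length $1$ or $2$ to each edge between $A$ and $B$, and length $2$ to all other edges. The triangle inequality holds. The vertex $t$ is reachable, and then with three stops, if and only if some edge between $A$ and $B$ has length $1$. Deciding this requires reading $\Omega(n^2)$ distances.

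\item Allowing unlimited stops is not the same as taking $\Delta=n$. Take a path $v_0v_1\cdots v_k$ with edges of length $U=10$ and all prices $1$. For each $i<k$ attach to $v_i$ a leaf of price $0$ by an edge of length $1$, and use the distances in this tree. A cheapest route from $v_0$ to $v_k$ buys one unit at $v_i$, fills up at the leaf, and returns to buy one more unit at $v_i$. It needs $3k$ stops, while $n=2k+1$. By Lemma~\ref{States}, $2n-1$ stops are always enough.

\item Both theorems remain true if every stop at $v$ also incurs a fee $f(v)\geqslant0$, representing for instance the time lost. We add $f(v)$ to $y_v(u)$ and to the costs of the arcs of kinds (a)--(c) which describe a purchase at $v$. Lemmas~\ref{Triangle} and~\ref{States} still hold, and the rest of the proofs is unchanged.

\item If we are given only a road network, then its shortest path distances must be computed before our algorithms can be applied. Our bounds do not include this work.

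\item We do not know whether Theorem~\ref{Main} can be made deterministic. Randomness is used only to find, in each pool, a vertex at which $x_v$ is among the largest.
\end{enumerate}

\end{document}
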